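# Hilbert's projective metric without tail conditions and Hopf's inequality for unbounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein showed that a kernel integral operator contracts a version of Hilbert's projective metric if the tails of the reference measure are negligible compared with the square of the kernel. We ask how much of a kernel can be ignored in such a theorem, and which contraction coefficient remains. For kernels bounded by one, we show that one may discard any set whose measure is at most a fixed fraction of the spectral radius. Hopf's bound for the remaining part then holds for the whole operator, up to a constant factor in the spectral gap. Large values can be discarded as well, which gives a version of Hopf's inequality in terms of $\|K\|_p\|1/K\|_q$ with the optimal exponent for all $p>2$ and $q>0$. No symmetry or regularity is assumed. We also construct an explicit one-parameter family of cones such that every bounded, almost everywhere positive kernel strictly contracts one of them.

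## 1 Introduction

The theorems of Birkhoff [3] and Hopf [16] turn pointwise bounds on a kernel into a contraction estimate. If $0<\ell\le K\le M$, the integral operator with kernel $K$ contracts Hilbert's projective metric by the factor $(M-\ell)/(M+\ell)$, and the same number bounds the ratio of its two largest eigenvalues. This requires neither symmetry nor regularity. However, the estimate deteriorates as soon as $K$ is very small or very large on a set of positive measure, no matter how small that set is. Eckstein [8] recovered contractivity for kernels which decay at infinity, by changing the cone and cutting off the tails. This paper determines how much of a kernel can be cut off, and at what price. The admissible size of the discarded part turns out to be set by the spectral radius, and the price is only a constant factor.

### 1.1 Setting and summary of the main results

Let $\mu$ be a Borel probability measure on a Polish space $\mathcal X$. A *kernel* is a non-negative function $K\in L^2(\mu\otimes\mu)$. It defines the compact operator
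$$L_Kg(x):=\int K(x,y)g(y)\,\mu(dy),\qquad g\in L^2(\mu).$$
Let $\lambda_1,\lambda_2,\dots$ be its eigenvalues, listed with algebraic multiplicity by decreasing modulus and padded with zeros, where $\lambda_1$ is the spectral radius. If $\lambda_1>0$, we set
$$\operatorname{gap}(K):=1-|\lambda_2|/\lambda_1 .$$
Following [8], a set of test functions $\mathcal F$ defines
$$\mathcal C_{\mathcal F}:=\Big\{g\in L^2(\mu):\int fg\,d\mu\ge0\text{ for all }f\in\mathcal F\Big\}.$$
Write $B_r$ for the closed ball of radius $r$ around a fixed point $x_0$. By [8, Theorem 1.1], if $0<K\le1$ and
$$\lim_{r\to\infty}\frac{\mu(\mathcal X\setminus B_r)}{\inf_{B_r\times B_r}K^2}=0,\tag{1.1}$$
then $L_K$ strictly contracts Hilbert's metric of some cone $\mathcal C_{\mathcal F}$.

If the cone may be built from the spectral decomposition of $L_K$, then every coefficient above $1-\operatorname{gap}(K)$ can be achieved, and no smaller one (Lemma 2.2). Moreover, $\operatorname{gap}(K)>0$ whenever $K>0$, by Jentzsch's theorem. This soft argument gives neither a bound on the coefficient nor a cone that one can write down. We therefore look for optimal bounds on the gap, and for explicit cones which serve many kernels at once.

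Our first result identifies the point at which the tails can be cut off.

**Theorem 1.1.** *For every $\theta\in(0,1)$ there is $\delta_\theta>0$, depending only on $\theta$, with the following property. If $0\le K\le1$, $\lambda_1>0$, and $G\subseteq\mathcal X$ is measurable with*
$$\mu(\mathcal X\setminus G)\le\theta\lambda_1,$$
*then*
$$\operatorname{gap}(K)\ge\delta_\theta\inf_{G\times G}K .$$
*The linear dependence on $\inf_{G\times G}K$ is optimal, and the statement is false for $\theta=1$.*

*Proof.* See Theorem 4.1 and Proposition 6.2 (i). ∎

The hypothesis holds for every sufficiently large ball $G=B_r$, so no relation like (1.1) is needed. As an example, let $K=\exp(-c/\varepsilon)$, where the cost grows at most like $r^{p_1}$ and the tails of $\mu$ decay like $\exp(-r^{p_2})$. For arbitrary $p_1,p_2>0$, we obtain $\operatorname{gap}(K)\ge\exp(-C\varepsilon^{-1-p_1/p_2})$. The power of $\varepsilon$ is optimal in this class (Corollary 4.2 and Proposition 6.2).

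The second result replaces both extreme values in Hopf's inequality by integrals.

**Theorem 1.2.** *For $p\in(2,\infty]$ and $q\in(0,\infty]$ there is $\delta_{p,q}>0$, depending only on $p$ and $q$, such that every kernel with $K\in L^p$ and $1/K\in L^q$ satisfies*
$$\operatorname{gap}(K)\ge\delta_{p,q}\,\big(\|K\|_p\,\|1/K\|_q\big)^{-\frac{1+2/q}{1-2/p}}.$$
*The exponent is optimal for every such pair $(p,q)$. For $p=2$, the gap can tend to zero while $\|K\|_2\|1/K\|_q$ stays bounded.*

*Proof.* See Corollary 4.4 and Proposition 6.2 (ii). ∎

The case $p=q=\infty$ is Hopf's inequality, up to the constant. Theorem 1.2 comes from a bound which applies to every a.e. positive Hilbert–Schmidt kernel (Theorem 4.3).

That bound also has a simple consequence for matrices. There is a universal $\delta>0$ such that, if a square matrix with entries in $[0,1]$ has spectral radius $\rho>0$ and at most $\delta\rho^2$ of its entries are below $\ell\in(0,1]$, then all other eigenvalues have modulus at most $(1-\delta\ell)\rho$. One cannot allow $\rho^2$ such entries, as a block triangular matrix with three equal square blocks of ones shows.

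The third result provides explicit cones. Let
$$\operatorname{low}(f):=\inf\Big\{\int f\psi\,d\mu:\ 0\le\psi\le2,\ \int\psi\,d\mu=1\Big\}$$
be the average of the lower half of the values of $f$. For $\ell\in(0,1]$, define
$$\mathcal F_\ell:=\Big\{f\in L^\infty(\mu):\ \|f\|_\infty\le\frac{16}{\ell}\operatorname{low}(f),\quad \|f_-\|_1\le\frac{\ell}{8}\operatorname{low}(f)\Big\},\qquad \mathcal C_\ell:=\mathcal C_{\mathcal F_\ell}.$$

**Theorem 1.3.** *Let $0<\ell\le a\le1$, and assume that*
$$0\le K\le1,\qquad \mu\otimes\mu(K<a)\le\frac1{32},\qquad \mu\otimes\mu(K<\ell)\le\frac a{256}.\tag{1.2}$$
*Then $L_K$ maps $\mathcal C_\ell$ into itself, and*
$$d_{\mathcal C_\ell}(L_Kg,L_K\tilde g)\le\Big(1-\frac{\ell^2}{32}\Big)\,d_{\mathcal C_\ell}(g,\tilde g)\qquad\text{for all }g,\tilde g\in\mathcal C_\ell\setminus\{0\}.$$
*The order $\ell^2$ is optimal.*

*Proof.* See Theorem 5.3 and Proposition 6.3. ∎

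Every kernel with $0<K\le1$ a.e. satisfies (1.2) for some $a$ and $\ell$. Thus (1.1) can be dropped, and the kernel need not even be bounded below on balls. A single cone serves all kernels $e^{-c}$ with $c\ge0$ and $\int c\,d\mu\otimes\mu\le\Lambda$, and hence all products of such kernels (Corollary 5.4).

The different powers of $\ell$ in Theorems 1.1 and 1.3 are not an artefact of the proofs. There are kernels for which Theorem 1.1 gives a gap of at least order $\ell$, while $L_KL_K^*$ has a gap of at most order $\ell^2$.

Section 1.2 discusses earlier work, and Section 2 collects notation and standard facts. Section 3 proves the main estimate, from which Section 4 derives the versions of Hopf's inequality. Section 5 studies the cones $\mathcal C_\ell$, and Section 6 contains the examples showing optimality.

### 1.2 Related literature

For the Birkhoff–Hopf theorem and its spectral consequences we refer to [9, 17], and for further bounds on subdominant eigenvalues of matrices to [20]. More recent treatments include [4, 13, 21]. In these versions of the theorem, the coefficient is governed by the largest cross-ratio of the kernel, so it is sensitive to arbitrarily small sets.

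Adapting the cone to the operator is a standard device in dynamical systems [18]. From [8] we take the idea of defining the cone through test functions which may be slightly negative and whose mass cannot concentrate. We measure concentration through the distribution of the test function, whereas [8] uses a fixed family of balls. The constants are not tracked in [8], and their improvement is suggested there. The main application in [8] is Sinkhorn's algorithm, which we do not treat. For that algorithm, He [14] obtains bounds governed by the bulk of each row and column, in a spirit similar to ours.

A second line of work extends Harris' theorem to positive semigroups [2, 5, 6, 10, 24]. It derives exponential convergence, often with constructive constants and also for time-dependent kernels, from a drift condition and a local minorization. For kernels which are bounded below on balls, exponential convergence as such is within the scope of these methods, and we do not claim it as new. We borrow from them the use of Doob's transform and of Lyapunov functions. The additional ingredient that gives the optimal order is the excursion estimate of Lemma 3.2.

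A third line obtains spectral gaps from uniform integrability or hyperboundedness, combined with ergodicity or a uniform positivity improving property [1, 11, 12, 15, 19, 23]. The two hypotheses of Theorem 4.3 are quantitative conditions of this kind, but our operators need not be Markovian or self-adjoint.

For symmetric kernels with $K\le M$, Theorem 4.3 follows quickly from Hopf's inequality for $K\vee\ell$ and Weyl's perturbation bound. Without symmetry that argument is unavailable, and Proposition 6.3 shows that singular values cannot be used instead. We are not aware of earlier versions of Theorems 1.1 and 1.2 with the optimal orders. We make no attempt to optimize the multiplicative constants.

## 2 Setting and notation

We write $K^\top(x,y):=K(y,x)$, $G^{\mathsf c}:=\mathcal X\setminus G$, and $f_\pm$ for the positive and negative parts of $f$. For $q<1$, $\|\cdot\|_q$ is the usual quasi-norm. Function spaces are real, and are complexified when eigenvalues are discussed. We use two classical facts.

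* **(F1)** If the spectral radius of $L_K$ is positive, it is an eigenvalue with a non-negative eigenfunction (Krein–Rutman). If $K>0$ a.e., then $\lambda_1>|\lambda_2|$, and both $L_K$ and $L_{K^\top}$ have a.e. positive eigenfunctions for $\lambda_1$ (Jentzsch; see [22, Theorem V.6.6]).
* **(F2)** The numbers $\lambda_1$ and $|\lambda_2|$ depend continuously on $K\in L^2(\mu\otimes\mu)$ (see [7, Lemma XI.9.5]).

By the spectral radius formula, $\lambda_1$ is monotone in $K$. If $\log K$ is integrable, Jensen's inequality gives $\|L_K^n\|\ge\langle1,L_K^n1\rangle\ge\exp(n\int\log K\,d\mu\otimes\mu)$. Hence, for $q\in(0,\infty]$,
$$\lambda_1\ge\exp\Big(\int\log K\,d\mu\otimes\mu\Big)\ge\|1/K\|_q^{-1}.\tag{2.1}$$

We also record a consequence of Markov's inequality. Let $m$ be a finite measure and $s,t>0$. If $m\otimes m(K<\ell)\le st/2$, there is a set $\mathcal N$ with $m(\mathcal N)\le s$ such that
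$$m\big(K(x,\cdot)<\ell\big)\le t\quad\text{and}\quad m\big(K(\cdot,x)<\ell\big)\le t\qquad\text{for all }x\notin\mathcal N.\tag{2.2}$$

### 2.1 Hilbert's metric

A *cone* is a closed convex set $\mathcal C\subseteq L^2(\mu)$ which is invariant under positive scalars and satisfies $\mathcal C\cap-\mathcal C=\{0\}$. We write $g\le_{\mathcal C}\tilde g$ if $\tilde g-g\in\mathcal C$. For non-zero $g,\tilde g\in\mathcal C$, Hilbert's metric is
$$d_{\mathcal C}(g,\tilde g):=\inf\{\log(t/s):\ s,t>0,\ sg\le_{\mathcal C}\tilde g\le_{\mathcal C}tg\}\in[0,\infty].$$
We call $L$ a *$\kappa$-contraction of $\mathcal C$* if it maps $\mathcal C\setminus\{0\}$ into itself and is $\kappa$-Lipschitz for $d_{\mathcal C}$.

**Theorem 2.1** (Birkhoff [3]; see [17, Theorem A.4.1]). *If a linear map $L$ sends $\mathcal C\setminus\{0\}$ into a subset of $\mathcal C\setminus\{0\}$ of $d_{\mathcal C}$-diameter at most $\Delta<\infty$, then $L$ is a $\tanh(\Delta/4)$-contraction of $\mathcal C$.*

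The next lemma identifies $|\lambda_2|/\lambda_1$ as the best contraction coefficient. It is folklore; part (ii) is the classical oscillation argument (cf. [9, 16]).

**Lemma 2.2.** *Let $\lambda_1>0$ and $\kappa\in(0,1)$.*

(i) *If $|\lambda_2|<\kappa\lambda_1$, then $L_K$ is a $\kappa$-contraction of a cone $\mathcal C_{\mathcal F}$ whose interior contains an eigenfunction for $\lambda_1$.*

(ii) *If $L_K$ is a $\kappa$-contraction of a cone whose interior contains an eigenfunction for $\lambda_1$, then $|\lambda_2|\le\kappa\lambda_1$.*

*Proof.* (i) Put $T:=L_K/\lambda_1$. We have $L^2(\mu)=\mathbb Rh\oplus V$, where $Th=h$ and $V$ is a closed invariant subspace on which $T$ has spectral radius below $\kappa$. Then $\|v\|_*:=\sum_{n\ge0}\kappa^{-n}\|T^nv\|_2$ is an equivalent norm on $V$ with $\|Tv\|_*\le\kappa\|v\|_*$. The cone
$$\mathcal C:=\{th+v:\ v\in V,\ \|v\|_*\le t\}$$
has $h$ in its interior, and it is of the form $\mathcal C_{\mathcal F}$ by the bipolar theorem. If $\|v\|_*\le1$, then $(1-\kappa)h\le_{\mathcal C}T(h+v)\le_{\mathcal C}(1+\kappa)h$. So Theorem 2.1 applies with $\Delta=2\log\frac{1+\kappa}{1-\kappa}$, for which $\tanh(\Delta/4)=\kappa$.

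(ii) Let $h$ be the eigenfunction. The oscillation $\omega(v):=\inf\{t-s: sh\le_{\mathcal C}v\le_{\mathcal C}th\}$ is a norm on $L^2(\mu)/\mathbb Rh$, and $d_{\mathcal C}(h,h+tv)=t\omega(v)+o(t)$ as $t\downarrow0$. Hence $\omega(L_Kv)\le\kappa\lambda_1\omega(v)$. If $\lambda_2\ne0$, apply this on the finite-dimensional invariant space spanned by $h$ and the real and imaginary parts of the generalized eigenfunctions for $\lambda_2$. ∎

## 3 A criterion for a spectral gap

This section proves the estimate behind Theorems 1.1 and 1.2. Section 3.1 describes the difficulty informally. Section 3.2 contains three lemmas and the resulting criterion, Proposition 3.4.

### 3.1 Motivation

Suppose that $K\le1$, and replace $\mu$ by $m=\mu/\lambda_1$, so that the leading eigenvalue is one. Let $h$ and $\phi$ be the right and left eigenfunctions, normalized to have integral one. Then $h\le1$. If $K\ge\ell$ everywhere, the Markov kernel $K(x,y)h(y)\,m(dy)/h(x)$ dominates $\ell\,h(y)\,m(dy)$, and Doeblin's argument gives a gap of at least $\ell$.

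If $K\ge\ell$ holds only on $G\times G$, the chain makes excursions into $G^{\mathsf c}$. For a non-symmetric kernel, it can spend almost all of its time there, even though $m(G^{\mathsf c})$ is small. The excursions can also be long and of nearly deterministic length, which could produce complex eigenvalues close to the unit circle.

We show that long excursions force the chain to visit points of $G$ at which $h$ and $\phi$ are *both* small. At such points the minorization is much stronger than $\ell$ in both directions of time, and this gain outweighs the loss.

### 3.2 Assumptions and estimates

Throughout this section, $m$ is a finite measure, and $K$ is bounded and bounded away from zero. The operators $L$ and $L^\top$ have kernels $K$ and $K^\top$ with respect to $m$, and we assume $\lambda_1=1$. By (F1), there are functions $h,\phi$, bounded and bounded away from zero, with
$$Lh=h,\qquad L^\top\phi=\phi,\qquad\int h\,dm=\int\phi\,dm=1.$$
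We set
$$\beta:=\int h\phi\,dm,\qquad\varrho:=h\phi/\beta,\qquad d\pi:=\varrho\,dm.$$

Let $\theta\in(0,1)$, $A\ge1$ and $\ell\in(0,1]$. Let $G$ be a non-empty measurable set, $w$ a bounded measurable function, and $H:=\{(x,y)\in G\times G:K(x,y)\ge\ell\}$. We assume the following.

* **(A1)** $h\le w$ and $\phi\le w$ everywhere, $w\le A$ on $G$, and $\int\phi w\,dm\le A$.
* **(A2)** $L(\mathbf 1_{G^{\mathsf c}}w)\le\theta w$ and $L^\top(\mathbf 1_{G^{\mathsf c}}w)\le\theta w$.
* **(A3)** $L\phi\le Aw$ and $L(\mathbf 1_G\varrho)\le Aw$.
* **(A4)** For all $y,y'\in G$,
$$\int\mathbf 1_H(y,z)h(z)\,m(dz)\ge\frac1A,\qquad\int\mathbf 1_H(z,y)\mathbf 1_H(z,y')\phi(z)\,m(dz)\ge\frac1A.$$

In this section, $C$ denotes positive constants which depend only on $\theta$ and $A$ and may change from line to line. By (A4), both $\int_Gh\,dm$ and $\int_G\phi\,dm$ are at least $1/A$, and
$$\beta=\iint\phi(x)K(x,y)h(y)\,m(dx)\,m(dy)\ge\ell/A^2.\tag{3.1}$$

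Let $(X_n)_{n\ge0}$ be the stationary Markov chain with transition operator $f\mapsto L(hf)/h$ and marginal law $\pi$. The vector $(X_0,\dots,X_n)$ has density
$$\beta^{-1}\phi(x_0)K(x_0,x_1)\cdots K(x_{n-1},x_n)h(x_n)\tag{3.2}$$
with respect to $m^{\otimes(n+1)}$. Put
$$\tau:=\min\{n\ge0:X_n\in G\},\qquad u:=w/h\ge1.$$
By stationarity, $\mathbb P(\tau\ge n)=\mathbb P(X_1,\dots,X_n\notin G)$. By (A1), $\mathbb Eu(X_0)\le A/\beta$.

The first lemma collects the consequences of the drift condition (A2).

**Lemma 3.1.** *For $n\ge0$ and measurable $f\ge0$,*
$$\mathbb E\big[u(X_n)\mathbf 1_{\{X_1,\dots,X_n\notin G\}}\mid X_0\big]\le\theta^nu(X_0),\qquad\mathbb P(\tau\ge n)\le A\theta^n/\beta,\tag{3.3}$$
$$\mathbb E\big[f(X_n)\mathbf 1_{\{\tau=n\}}\big]\le\frac{A\theta^n}{\beta}\int_Gfh\,dm.\tag{3.4}$$

*Proof.* The first inequality in (A2) says that $\mathbb E[u(X_1)\mathbf 1_{\{X_1\notin G\}}\mid X_0]\le\theta u(X_0)$. Iterating gives the first part of (3.3). The second part follows by taking expectations, since $u\ge1$.

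By (3.2), the left side of (3.4) equals $\beta^{-1}\int_Gfh\phi_n\,dm$, where $\phi_0:=\phi$ and $\phi_{k+1}:=L^\top(\mathbf 1_{G^{\mathsf c}}\phi_k)$. By (A1) and (A2), $\phi_n\le\theta^nw$, which is at most $A\theta^n$ on $G$. ∎

The next lemma is the main step. It bounds the typical value of $\tau$ in terms of
$$I:=\int_G\frac{d\pi}{h+\phi}=\frac1\beta\int_G\frac{h\phi}{h+\phi}\,dm,$$
with no further dependence on $\beta$ or $\ell$.

**Lemma 3.2.** *There is an integer $N$ with $1\le N\le C\sqrt I$ and $\mathbb P(\tau\ge N)\le1/4$.*

*Proof.* For $t>0$ let $J(t):=\min\{t,1/(\beta t)\}$. Put $J_0:=J(u(X_0))$ and $Y:=u(X_1)/u(X_0)$. We first prove that
$$\mathbb EJ_0^{1/4}\le C\sqrt I.\tag{3.5}$$

Let $\chi(t):=\int_1^tJ(s)^{1/4}\,ds/s$. We have $J(ts)\le sJ(t)$ for $s\ge1$, and $J(ts)\ge sJ(t)$ for $s\le1$. Hence, for all $t,y>0$,
$$\chi(ty)-\chi(t)=\int_1^yJ(ts)^{1/4}\,\frac{ds}s\le4J(t)^{1/4}\big(y^{1/4}-1\big).$$
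The function $\chi\circ u$ is bounded and the chain is stationary. Taking $t=u(X_0)$ and $y=Y$ therefore gives $\mathbb EJ_0^{1/4}\le\mathbb E(J_0Y)^{1/4}$. By (3.3) and Jensen's inequality, $\mathbb E[Y^{1/4}\mathbf 1_{\{X_1\notin G\}}\mid X_0]\le\theta^{1/4}$. Writing $\mathbb E_G[\,\cdot\,]:=\mathbb E[\,\cdot\,\mathbf 1_{\{X_1\in G\}}]$, we obtain
$$(1-\theta^{1/4})\,\mathbb EJ_0^{1/4}\le\mathbb E_G(J_0Y)^{1/4}.\tag{3.6}$$

To bound the right side, let
$$Z:=h(X_1)+\phi(X_1),\qquad Q:=\frac{\phi(X_1)}{\beta u(X_0)}.$$
The two bounds in the definition of $J$ give $J_0Yh(X_1)\le w(X_1)$ and $J_0Y\phi(X_1)\le YQ$. On $\{X_1\in G\}$ we have $w(X_1)\le A$ and $Z\le2A$, so
$$J_0YZ^2\le2A^2+(YZ)\,Q.$$
By (A1) and (A3),
$$\mathbb E\big[YZ\mathbf 1_{\{X_1\in G\}}\mid X_0\big]=\frac{L(\mathbf 1_Gw(h+\phi))}{w}(X_0)\le A\,\frac{h+L\phi}{w}(X_0)\le2A^2,$$
$$\mathbb E\big[Q\mathbf 1_{\{X_1\in G\}}\mid X_0\big]=\frac{L(\mathbf 1_G\varrho)}{w}(X_0)\le A.$$
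The Cauchy–Schwarz inequality now gives $\mathbb E_G(J_0YZ^2)^{1/2}\le C$. A second application gives
$$\mathbb E_G(J_0Y)^{1/4}\le\big(\mathbb E_G(J_0YZ^2)^{1/2}\big)^{1/2}\big(\mathbb E_GZ^{-1}\big)^{1/2}\le C\sqrt I.$$
Together with (3.6), this proves (3.5).

Next, let $n\ge1$ and $T\ge1$. On the event $\{X_1,\dots,X_{2n}\notin G\}$, at least one of the following occurs.

1. $J(u(X_n))>T$. By (3.5), this has probability at most $CT^{-1/4}\sqrt I$.
2. $u(X_n)\le T$ and $X_{n+1},\dots,X_{2n}\notin G$. By the Markov property, (3.3) and $u\ge1$, this has probability at most $T\theta^n$.
3. $u(X_n)\ge1/(\beta T)$ and $X_1,\dots,X_n\notin G$. By Markov's inequality and (3.3), this has probability at most $AT\theta^n$.

Thus
$$\mathbb P(\tau\ge2n)\le CT^{-1/4}\sqrt I+2AT\theta^n.\tag{3.7}$$

We use (3.7) twice. First take $T=1$, and let $n=n_0$ be the smallest integer with $2A\theta^{n_0}\le1/2$. Since $\pi(G)\le2AI$, we have $\mathbb P(\tau\ge2n_0)\ge1-4n_0AI$. So $1/2\le C\sqrt I+4n_0AI$, which implies $I\ge1/C$.

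Now take $T=\theta^{-n/2}$. Using $I\ge1/C$, we get
$$\mathbb P(\tau\ge2n)\le C\theta^{n/8}\sqrt I\le C_1\sqrt I/n\qquad\text{for all }n\ge1,$$
where $C_1$ depends only on $\theta$ and $A$. Using $I\ge1/C$ once more, we see that $N:=2\lceil4C_1\sqrt I\rceil$ has the required properties. ∎

The last ingredient is an elementary Poincaré inequality on $H$.

**Lemma 3.3.** *Let $F_1,F_2:\mathcal X\to\mathbb C$ be bounded and measurable, and let*
$$D:=\iint_H|F_1(x)-F_2(y)|^2\phi(x)h(y)\,m(dx)\,m(dy).$$
*Then there is $b\in\mathbb C$ with $\int_G|F_1-b|^2\phi\,dm+\int_G|F_2-b|^2h\,dm\le CD$.*

*Proof.* Let $d(y):=\int\mathbf 1_H(x,y)|F_1(x)-F_2(y)|^2\phi(x)\,m(dx)$. Since $\int_Gd(y)h(y)\,m(dy)=D$ and $\int_Gh\,dm\ge1/A$, some $y_0\in G$ satisfies $d(y_0)\le AD$. Put $b:=F_2(y_0)$.

For $y\in G$, integrate the inequality $|F_2(y)-b|^2\le2|F_1(x)-F_2(y)|^2+2|F_1(x)-b|^2$ against $\mathbf 1_H(x,y)\mathbf 1_H(x,y_0)\phi(x)\,m(dx)$. By (A4), this gives $|F_2(y)-b|^2\le2A(d(y)+d(y_0))$. Hence $\int_G|F_2-b|^2h\,dm\le4A^2D$.

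Similarly, for $x\in G$,
$$|F_1(x)-b|^2\le2A\int\mathbf 1_H(x,y)\big(|F_1(x)-F_2(y)|^2+|F_2(y)-b|^2\big)h(y)\,m(dy).$$
Integrating over $G$ against $\phi\,dm$ completes the proof. ∎

**Proposition 3.4.** *Under (A1)–(A4), we have $1-|\lambda_2|\ge\ell/C$.*

*Proof.* Put $\zeta:=\lambda_2$ and $\eta:=(1-|\zeta|^2)/\ell$. By (F1), $|\zeta|<1$. It suffices to show that $\eta\ge1/C$. We may therefore assume $\eta\le1-\sqrt\theta$, which gives $\theta|\zeta|^{-2}\le\sqrt\theta$.

An eigenfunction $v=\zeta^{-1}Lv$ is bounded. So $F:=v/h$ is bounded and satisfies $\mathbb E[F(X_1)\mid X_0]=\zeta F(X_0)$. Since $\zeta\ne1$, we have $\mathbb EF(X_0)=0$. Normalize $\mathbb E|F(X_0)|^2=1$. Then
$$\mathbb E|F(X_1)-\zeta F(X_0)|^2=1-|\zeta|^2=\ell\eta.$$
By (3.2), the quantity $D$ of Lemma 3.3 for $F_1=\zeta F$ and $F_2=F$ is at most $\beta\eta$. So there is $b\in\mathbb C$ with
$$\frac1\beta\int_G|\zeta F-b|^2\phi\,dm+\frac1\beta\int_G|F-b|^2h\,dm\le C\eta.\tag{3.8}$$
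We have $(1-\zeta)b=\zeta(F-b)-(\zeta F-b)$ and $h\phi/(h+\phi)\le\min\{h,\phi\}$. Thus (3.8) implies
$$|1-\zeta|^2\,|b|^2\,I\le C\eta.\tag{3.9}$$

We next transfer (3.8) from $G$ to the whole space. By (3.3) and (3.1),
$$\mathbb E|\zeta|^{-2\tau}-1=\ell\eta\sum_{n\ge1}|\zeta|^{-2n}\,\mathbb P(\tau\ge n)\le\frac{C\ell\eta}{\beta}\le C\eta.\tag{3.10}$$
By (3.4) and (3.8), the variable $U:=\zeta^{-\tau}(F(X_\tau)-b)$ satisfies
$$\mathbb E|U|^2\le\sum_{n\ge0}|\zeta|^{-2n}\frac{A\theta^n}{\beta}\int_G|F-b|^2h\,dm\le C\eta.$$
The martingale $\zeta^{-n}F(X_n)$, stopped at $\tau$, is dominated by the integrable variable $\|F\|_\infty|\zeta|^{-\tau}$. Hence
$$F(X_0)=\mathbb E\big[b\,\zeta^{-\tau}+U\mid X_0\big].\tag{3.11}$$
Taking $L^2$-norms gives $1\le|b|\sqrt{1+C\eta}+C\sqrt\eta$. So either $\eta\ge1/C$ and we are done, or $|b|\ge1/2$, which we now assume. Taking expectations in (3.11) then gives
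$$|\mathbb E\zeta^{-\tau}|\le C\sqrt\eta.\tag{3.12}$$

Finally, let $N$ be as in Lemma 3.2. By (3.9), $N|1-\zeta|\le C\sqrt\eta$. Since $|1-\zeta^\tau|\le\min\{2,\tau|1-\zeta|\}$, we have
$$|\zeta^{-\tau}-1|=|\zeta|^{-\tau}|1-\zeta^\tau|\le2\big(|\zeta|^{-2\tau}-1\big)+N|1-\zeta|+2\cdot\mathbf 1_{\{\tau\ge N\}}.$$
By (3.10), it follows that $\mathbb E|\zeta^{-\tau}-1|\le\frac12+C\sqrt\eta$. Combined with (3.12), this yields $1\le\frac12+C\sqrt\eta$, and so $\eta\ge1/C$. ∎

## 4 Contractivity of a single kernel integral operator

We now verify (A1)–(A4) in two situations. By Lemma 2.2, each of the resulting bounds on the gap is also a contraction estimate for a cone $\mathcal C_{\mathcal F}$. For the first one, the constant function $w=1$ suffices.

**Theorem 4.1.** *Let $\theta\in(0,1)$, $0\le K\le1$, $\lambda_1>0$ and $\mu(G^{\mathsf c})\le\theta\lambda_1$. Then $\operatorname{gap}(K)\ge\delta_\theta\inf_{G\times G}K$, where $\delta_\theta>0$ depends only on $\theta$.*

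*Proof.* We may assume $\ell:=\inf_{G\times G}K>0$. Replacing $K$ by $K\vee\frac1n$ does not decrease $\lambda_1$. By (F2), we may therefore assume that $K$ is bounded away from zero.

Let $m:=\mu/\lambda_1$. This puts us in the setting of Section 3.2, with $m(G^{\mathsf c})\le\theta$. For $f\ge0$, both $Lf$ and $L^\top f$ are bounded by $\int f\,dm$. In particular $h,\phi\le1$, and (A1)–(A3) hold with $w=1$ and any $A\ge1$. Moreover, $H=G\times G$, and the integrals of $h$ and $\phi$ over $G$ are at least $1-\theta$. So (A4) holds with $A=1/(1-\theta)$, and Proposition 3.4 applies. ∎

**Corollary 4.2.** *Let $A\ge1$ and $p_1,p_2>0$. Assume that, for all $r\ge0$,*
$$0\le c\le A(1+r^{p_1})\ \text{ on }B_r\times B_r,\qquad\mu(B_r^{\mathsf c})\le A\exp(-r^{p_2}).$$
*Then there is $C=C(A,p_1,p_2)$ such that $\operatorname{gap}(e^{-c/\varepsilon})\ge\exp(-C\varepsilon^{-1-p_1/p_2})$ for all $\varepsilon\in(0,1]$.*

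*Proof.* The assumptions give $\int c\,d\mu\otimes\mu\le C_1$ for some $C_1=C_1(A,p_1,p_2)$. By (2.1), $\lambda_1\ge e^{-C_1/\varepsilon}$. Apply Theorem 4.1 with $\theta=1/2$ and $G=B_r$, where $r^{p_2}=C_1/\varepsilon+\log(2A)$. ∎

In the second situation, the kernel may be unbounded, and the set on which it is small may have any shape. The set $G$ must then be constructed along with $w$.

**Theorem 4.3.** *There is a universal $\delta_0\in(0,1)$ with the following property. Let $K$ be a kernel with $\lambda_1>0$, and let $0<\ell\le M$ satisfy*
$$\|(K-M)_+\|_2\le\delta_0\lambda_1,\qquad\mu\otimes\mu(K<\ell)\le(\delta_0\lambda_1/M)^2.$$
*Then $\operatorname{gap}(K)\ge\delta_0\,\ell/M$.*

*Proof.* Let $\alpha:=1/600$, and require $\delta_0\le\alpha^2/4$. The kernels $K_n:=(K\vee\frac1n)\wedge n$ converge to $K$ in $L^2$. For large $n$, we have $(K_n-M)_+\le(K-M)_+$, $\{K_n<\ell\}\subseteq\{K<\ell\}$ and $\lambda_1(K_n)\ge\lambda_1(K)/2$. By (F2), it suffices to treat kernels which are bounded, bounded away from zero, and satisfy the hypotheses with $\alpha^2/2$ in place of $\delta_0$.

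Replace $\mu$, $K$ and $\ell$ by $m:=(M/\lambda_1)\mu$, $K/M$ and $\ell/M$. This divides the operator by $\lambda_1$. We are now in the setting of Section 3.2 and, with all norms taken with respect to $m$,
$$\|(K-1)_+\|_2\le\alpha^2,\qquad m\otimes m(K<\ell)\le\alpha^4/2.$$
Let $\mathcal N$ be the set from (2.2) with $s=t=\alpha^2$. Let $S$ be the operator with kernel $(K-1)_++(K^\top-1)_+$. Its norm on $L^2(m)$ is at most $2\alpha^2$, and
$$\max\{Lf,L^\top f\}\le\int f\,dm+Sf\qquad\text{for }f\ge0.\tag{4.1}$$
In particular, $\|h\|_2^2=\langle h,Lh\rangle\le1+2\alpha^2\|h\|_2^2$, so $\|h\|_2\le2$. Likewise $\|\phi\|_2\le2$.

Define
$$f_0:=h+\phi+\sqrt\varrho+\alpha^{-1}\mathbf 1_{\mathcal N},\qquad w_0:=\sum_{n\ge0}(4\alpha^2)^{-n}S^nf_0,$$
$$w:=1+w_0,\qquad G:=\{w_0<1/\alpha\}.$$
The series converges uniformly, because $S$ has a bounded kernel and $\|S^nf_0\|_2\le(2\alpha^2)^n\|f_0\|_2$. Since $\|f_0\|_2\le6$, we have
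$$w_0\ge f_0,\qquad\|w_0\|_2\le12,\qquad Sw_0\le4\alpha^2w_0,\qquad\int_{G^{\mathsf c}}w_0\,dm\le\alpha\|w_0\|_2^2\le144\alpha.$$
We check (A1)–(A4) with $\theta=1/2$ and $A=2/\alpha$.

(A1): The pointwise bounds are immediate, and $\int\phi w\,dm\le1+\|\phi\|_2\|w_0\|_2\le25$.

(A2): We have $w\le2w_0$ on $G^{\mathsf c}$. By (4.1), both functions in (A2) are at most $288\alpha+8\alpha^2w_0\le w/2$.

(A3): We have $\phi\le w_0$ and $\mathbf 1_G\varrho\le\mathbf 1_Gw_0^2\le w_0/\alpha$. By (4.1), both $L\phi$ and $L(\mathbf 1_G\varrho)$ are at most $1+4\alpha w_0\le w$.

(A4): The probability measures $h\,dm$ and $\phi\,dm$ give mass at most $144\alpha$ to $G^{\mathsf c}$. By the Cauchy–Schwarz inequality, they give mass at most $2\alpha$ to any set of $m$-measure at most $\alpha^2$. Since $G\cap\mathcal N=\emptyset$, (2.2) shows that both integrals in (A4) are at least $1-148\alpha\ge1/2$.

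Proposition 3.4 now applies with universal $\theta$ and $A$. Decreasing $\delta_0$ if necessary gives the claim. ∎

**Corollary 4.4.** *Let $p\in(2,\infty]$, $q\in(0,\infty]$, $K\in L^p$ and $1/K\in L^q$. With $R:=\|K\|_p\|1/K\|_q$, we have*
$$\operatorname{gap}(K)\ge\delta_{p,q}\,R^{-(1+2/q)/(1-2/p)}.$$

*Proof.* By scaling, assume $\|1/K\|_q=1$. Then $R=\|K\|_p\ge\lambda_1\ge1$ by (2.1). Choose
$$M:=(R^p/\delta_0^2)^{1/(p-2)},\qquad\ell:=(\delta_0/M)^{2/q},$$
with $M:=R$ if $p=\infty$ and $\ell:=1$ if $q=\infty$. Then $\ell\le1\le M$. For finite exponents,
$$\|(K-M)_+\|_2^2\le R^pM^{2-p}=\delta_0^2,\qquad\mu\otimes\mu(K<\ell)\le\ell^q=(\delta_0/M)^2.$$
For an infinite exponent, the corresponding left side vanishes. Theorem 4.3 gives $\operatorname{gap}(K)\ge(\delta_0/M)^{1+2/q}$, which is the claim. ∎

## 5 A common cone for many kernels

We turn to the cones $\mathcal C_\ell$ of Section 1.1. The first constraint in $\mathcal F_\ell$ prevents a test function from concentrating, and the second allows it a small negative part. Both are measured against $\operatorname{low}(f)$ rather than $\int f\,d\mu$. The reason is that, under (1.2), one application of $L_K$ multiplies $\operatorname{low}(f)$ by at least $a/4$, however small $\ell$ is.

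We use two immediate consequences of the definition:
$$\operatorname{low}(f+v)\ge\operatorname{low}(f)-\|v\|_\infty,\qquad\int_Ef_+\,d\mu\ge\mu(E)\operatorname{low}(f)\quad\text{if }\mu(E)\ge\tfrac12.\tag{5.1}$$

**Lemma 5.1.** *The set $\mathcal C_\ell$ is a cone, and its non-zero elements have positive integral. It contains every $g$ with $0\le g\le1$ and $\mu(g\ge\ell/4)\ge1/2$. If $g,\tilde g\in\mathcal C_\ell$ have integral one, then*
$$\|g-\tilde g\|_1\le6\,d_{\mathcal C_\ell}(g,\tilde g).$$

*Proof.* Clearly $\mathcal C_\ell$ is closed, convex and invariant under positive scalars. If $1\le f\le2$, then both $f$ and $3-f$ belong to $\mathcal F_\ell$. So for $g\in\mathcal C_\ell$,
$$0\le\int fg\,d\mu\le3\int g\,d\mu.\tag{5.2}$$
Hence $\int g\,d\mu\le0$ forces $g=0$, and in particular $\mathcal C_\ell\cap-\mathcal C_\ell=\{0\}$.

For $g$ as in the second claim and $f\in\mathcal F_\ell$, (5.1) gives $\int fg\,d\mu\ge\frac\ell8\operatorname{low}(f)-\|f_-\|_1\ge0$.

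For the last claim, suppose $sg\le_{\mathcal C_\ell}\tilde g\le_{\mathcal C_\ell}tg$ with $s,t>0$. Testing with the constant function gives $s\le1\le t$. Testing with $f:=1+\mathbf 1_{\{g>\tilde g\}}$ and using (5.2) gives
$$\tfrac12\|g-\tilde g\|_1=\int f(g-\tilde g)\,d\mu\le(1-s)\int fg\,d\mu\le3\log(t/s).\qquad∎$$

The next result shows that $L_K$ maps $\mathcal F_\ell$ into itself with a uniform margin.

**Proposition 5.2.** *Assume (1.2). If $f\in\mathcal F_\ell$ and $\|v\|_\infty\le\frac{\ell^2}{32}\|f\|_1$, then $L_Kf+v\in\mathcal F_\ell$.*

*Proof.* Apply (2.2) at the levels $a$ and $\ell$, with $t=1/4$. We obtain sets $G_a$ and $G_\ell$ with $\mu(G_a^{\mathsf c})\le1/4$ and $\mu(G_\ell^{\mathsf c})\le a/32$. Each row and column of $K$ indexed by $G_a$ is at least $a$ outside a set of measure at most $1/4$, and the same holds for $G_\ell$ at the level $\ell$.

Put $e:=\operatorname{low}(f)\ge0$ and $e':=\operatorname{low}(L_Kf)$. Let $0\le\psi\le2$ with $\int\psi\,d\mu=1$. A set of measure at most $1/4$ carries at most half of the mass of $\psi$. So the function $L_{K^\top}\psi$, which takes values in $[0,1]$, is at least $a/2$ on $G_a$ and at least $\ell/2$ on $G_\ell$. Since $\int\psi L_Kf\,d\mu=\int fL_{K^\top}\psi\,d\mu$, we obtain from (5.1) that
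$$e'\ge\frac a2\int_{G_a}f_+\,d\mu-\frac{\ell e}8\ge\frac{ae}4,\qquad e'\ge\frac\ell2\int_{G_\ell}f_+\,d\mu-\frac{\ell e}8\ge\frac\ell4\int_{G_\ell}f_+\,d\mu.$$
It follows that
$$\|L_Kf\|_\infty\le\|f\|_1\le\int_{G_\ell}f_+\,d\mu+\frac a{32}\|f\|_\infty+\|f_-\|_1\le\frac{4e'}\ell+\frac{ae}{2\ell}+\frac{\ell e}8\le\frac{8e'}\ell.$$
In particular, $\|v\|_\infty\le\ell e'/4$. Thus $\tilde f:=L_Kf+v$ satisfies
$$\operatorname{low}(\tilde f)\ge\tfrac34e',\qquad\|\tilde f\|_\infty\le\frac{12e'}\ell\le\frac{16}\ell\operatorname{low}(\tilde f).$$

It remains to bound the negative part. For $x\in G_\ell$, (5.1) gives
$$L_Kf(x)\ge\frac{3\ell e}4-\frac{\ell e}8\ge\frac{\ell e}2\ge\frac{\ell^2}{32}\|f\|_\infty\ge\|v\|_\infty.$$
So $\tilde f\ge0$ a.e. on $G_\ell$. Since $L_Kf\ge-\ell e/8$ everywhere,
$$\|\tilde f_-\|_1\le\frac a{32}\Big(\frac{\ell e}8+\frac{\ell e'}4\Big)\le\frac{\ell e'}{64}+\frac{\ell e'}{128}\le\frac\ell8\operatorname{low}(\tilde f).\qquad∎$$

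By duality, $K$ behaves on these cones as if it were bounded below by $\ell^2/32$.

**Theorem 5.3.** *Assume (1.2), and put $\xi:=\ell^2/32$. Then*
$$\xi\,\|f\|_1\|g\|_1\le\int f\,L_Kg\,d\mu\le\|f\|_1\|g\|_1\qquad\text{for all }f\in\mathcal F_\ell,\ g\in\mathcal C_\ell.\tag{5.3}$$
*Consequently, the image of $\mathcal C_\ell\setminus\{0\}$ has diameter at most $2\log(1/\xi)$, and $L_K$ is a $\frac{1-\xi}{1+\xi}$-contraction of $\mathcal C_\ell$.*

*Proof.* The upper bound holds because $0\le K\le1$. Condition (1.2) also holds for $K^\top$. By Proposition 5.2, the function $L_{K^\top}f-\xi\|f\|_1\operatorname{sign}(g)$ belongs to $\mathcal F_\ell$. Integrating it against $g$ gives the lower bound.

By (5.3), $L_K$ maps $\mathcal C_\ell\setminus\{0\}$ into itself. For $g,\tilde g\in\mathcal C_\ell$ with $\|g\|_1=\|\tilde g\|_1=1$, (5.3) also gives $\xi L_Kg\le_{\mathcal C_\ell}L_K\tilde g\le_{\mathcal C_\ell}\xi^{-1}L_Kg$. This bounds the diameter, and Theorem 2.1 applies. ∎

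**Corollary 5.4.** *For $\Lambda>0$, put $a:=e^{-32\Lambda}$ and $\ell:=e^{-256\Lambda/a}$. Let $K_i=e^{-c_i}$, where $c_i\ge0$ and $\int c_i\,d\mu\otimes\mu\le\Lambda$ for all $i$. For $g,\tilde g\in\mathcal C_\ell\setminus\{0\}$, let $g_n$ and $\tilde g_n$ be their images under $L_{K_n}\cdots L_{K_1}$, normalized to have integral one. Then*
$$\|g_n-\tilde g_n\|_1\le12\log(32/\ell^2)\,\big(1-\ell^2/32\big)^{n-1}\qquad\text{for all }n\ge1.$$

*Proof.* By Markov's inequality, each $K_i$ satisfies (1.2). Combine Theorem 5.3 with Lemma 5.1. ∎

## 6 Optimality

All examples in this section live on finite spaces. The basic one has two weakly connected points, each of which alone nearly produces the leading eigenvalue.

**Lemma 6.1.** *Let $\mathcal X=\{0,1,2\}$ and $\mu(\{1\})=\mu(\{2\})=s\in(0,\frac12)$. Let $K$ be the symmetric kernel with*
$$K(1,1)=K(2,2)=M,\qquad K(1,2)=\sigma,\qquad K(0,1)=K(0,2)=\rho,\qquad K(0,0)=z,$$
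*where all entries are positive, $\sigma\le M$ and $z\le Ms/2$. Then*
$$\operatorname{gap}(K)\le\frac{2\sigma}M+\frac{4\rho^2}{M^2s}.$$

*Proof.* The function $\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ is an eigenfunction with eigenvalue $(M-\sigma)s$. On its orthogonal complement, $L_K$ is a symmetric $2\times2$ matrix with diagonal entries $(M+\sigma)s$ and $z(1-2s)$, and off-diagonal entry $\rho\sqrt{2s(1-2s)}$. Thus $\lambda_1\ge(M+\sigma)s$, and
$$\big(\lambda_1-(M+\sigma)s\big)\big(\lambda_1-z(1-2s)\big)\le2s\rho^2.$$
The second factor is at least $Ms/2$, so $\lambda_1-(M-\sigma)s\le2\sigma s+4\rho^2/M$. Divide by $\lambda_1\ge Ms$. ∎

**Proposition 6.2.**

(i) *In Theorem 4.1, the linear dependence on $\inf_{G\times G}K$ is optimal, and $\theta=1$ is not admissible.*

(ii) *For $p\in(2,\infty]$ and $q\in(0,\infty]$, there are kernels with arbitrarily large $R=\|K\|_p\|1/K\|_q$ and $\operatorname{gap}(K)\le C_{p,q}R^{-(1+2/q)/(1-2/p)}$. For $p=2$, there are kernels with bounded $R$ and arbitrarily small gap.*

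(iii) *For $p_1,p_2>0$ and each $\varepsilon\in(0,1]$, there are $\mu$ and $c$ as in Corollary 4.2, with $A=2$, such that $\operatorname{gap}(e^{-c/\varepsilon})\le6\exp(-\varepsilon^{-1-p_1/p_2})$.*

*Proof.* (i) Take two points of mass $1/2$, with $K=1$ on the diagonal and $K=\ell<1$ off it. Then $\lambda_1=(1+\ell)/2$ and $\operatorname{gap}(K)=2\ell/(1+\ell)$. The choice $G=\mathcal X$ proves the first claim. If $G$ is a single point, then $\mu(G^{\mathsf c})\le\lambda_1$ and $\inf_{G\times G}K=1$, while the gap tends to zero with $\ell$.

(ii) In Lemma 6.1, take $M=1/s$, $\sigma=s^{2/q}$, $\rho=s^{1/q}$ and $z=1/2$. Then $\operatorname{gap}(K)\le6s^{1+2/q}$. For finite exponents,
$$2s^{2-p}\le\|K\|_p^p\le2s^{2-p}+1,\qquad2^q(1-2s)^2\le\|1/K\|_q^q\le7+2^q,$$
while $\|K\|_\infty=1/s$ and $\|1/K\|_\infty=2$. So for $p\ge2$, the quantity $R$ is comparable to $s^{-(1-2/p)}$ as $s\to0$. Both claims follow.

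(iii) Identify the points $0,1,2$ with $0,r,-r\in\mathbb R$, where $r:=\varepsilon^{-1/p_2}$. Let $x_0:=0$ and $s:=e^{-1/\varepsilon}$. Put $c(0,0):=2$, $c(r,r)=c(-r,-r):=0$, and $c:=r^{p_1}$ off the diagonal. The assumptions of Corollary 4.2 hold with $A=2$. Lemma 6.1 applies with $M=1$, $z=s^2$ and $\sigma=\rho=\exp(-\varepsilon^{-1-p_1/p_2})\le s$, and gives a gap of at most $6\rho$. ∎

Finally, we show that passing from one operator to a product of two can reduce the gap from order $\ell$ to order $\ell^2$.

**Proposition 6.3.** *Let $a:=2^{-19}$. For every $\ell\in(0,a]$ there is a kernel $K$ on a five-point space with the following properties.*

(i) *Both $K$ and $K^\top$ satisfy (1.2), and $\operatorname{gap}(K)=\operatorname{gap}(K^\top)\ge\delta_{1/2}\,\ell$.*

(ii) *The second eigenvalue of $T:=L_KL_{K^\top}$ is at least $1-\ell^2/a^2$ times the first.*

(iii) *Let $\mathcal C$ be $\mathcal C_\ell$, or any other cone whose interior contains a leading eigenfunction of $T$. If $L_K$ and $L_{K^\top}$ are both $\kappa$-contractions of $\mathcal C$, then $\kappa^2\ge1-\ell^2/a^2$.*

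*Proof.* Let $\mathcal X:=\{0,1,2,1',2'\}$ and $G:=\{0,1,2\}$. Give the points $1,2$ mass $2^{-8}$ each, the points $1',2'$ mass $2^9a^2$ each, and the point $0$ the remaining mass. Let $K(0,0):=a$, and $K:=\ell$ on the rest of $G\times G$. Let $K(1,1')=K(2,2'):=1$, and $K:=0$ elsewhere.

(i) We have $\mu(G^{\mathsf c})=a/512$ and $\mu(\{0\})\ge63/64$, which gives (1.2). Moreover, $\lambda_1\ge a\mu(\{0\})\ge2\mu(G^{\mathsf c})$, so Theorem 4.1 applies with $\theta=1/2$.

(ii) For a function $g$, put $g_1:=g\mathbf 1_{\{1,2\}}$. The points $1'$ and $2'$ contribute exactly $2a^2\|g_1\|_2^2$ to $\|L_{K^\top}g\|_2^2=\langle g,Tg\rangle$. On $G$, we have $|L_{K^\top}g|\le\ell\|g_1\|_2+a\|g-g_1\|_2$. Therefore
$$2a^2\|g_1\|_2^2\le\langle g,Tg\rangle\le(2a^2+2\ell^2)\|g_1\|_2^2+2a^2\|g-g_1\|_2^2.$$
By the min–max principle, the first eigenvalue of $T$ is at most $2a^2+2\ell^2$, and the second is at least $2a^2$.

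(iii) If the interior of $\mathcal C$ contains a leading eigenfunction of $T$, the claim follows from (ii) and Lemma 2.2 (ii), applied to $T$. It remains to check that $\mathcal C_\ell$ has this property.

The operator $T$ is positive semidefinite and has a non-negative leading eigenfunction. Hence $T^n1/\|T^n1\|_2$ converges to a leading eigenfunction $h$, which lies in $\mathcal C_\ell$ by Lemma 5.1 and Theorem 5.3. Since $\mathcal X$ is finite, (5.3) shows that $L_K$ maps $\mathcal C_\ell\setminus\{0\}$ into the interior of $\mathcal C_\ell$. So $Th$, and therefore $h$, is an interior point. ∎
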